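# Failure-Free Location Privacy: A Dummy Complexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A location-based service can be differentially private while always receiving a report within distance $r$ of each user, provided that reports are shuffled together with dummies. The PLODA protocol achieves this with $O(\rho\log(1/\delta)/\epsilon^2)$ dummies in total for $\epsilon\le1$, where $\rho$ is the area of the domain divided by that of a service ball. Known negative binomial noise lowers $\epsilon^{-2}$ to $\epsilon^{-1}$. This leaves a basic question:

*How many dummies does zero service failure require?*

Let $L=\log((1-e^{-\epsilon})/\delta)$. For protocols in which all users independently run the same randomizer, we show that the minimum expected number is

$$(1+o(1))\,\rho\,\kappa(\epsilon)L,\qquad \kappa(\epsilon)=\min_{k\in\{1,2,\dots\}}\frac{k}{1-(1+k\epsilon)e^{-k\epsilon}},$$

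as $r\to0$ and $L\to\infty$ with many more than $\kappa(\epsilon)L$ honest users. This holds for square service regions at every $\epsilon$, and for discs when $\epsilon\ge1.26$. For discs at smaller $\epsilon$, our bounds differ asymptotically by a factor of at most $1.21$. The lower bound allows correlated and input-dependent dummies. As $\epsilon\to0$ we have $\kappa(\epsilon)\approx3.35/\epsilon$, whereas every tuning of negative binomial noise has a per-site constant of at least $(4.6-o(1))/\epsilon$. For fixed $\epsilon$, square regions and large populations, we also find the optimal constant under every fixed per-user rate limit.

**CCS Concepts:** • Security and privacy → Privacy-preserving protocols.

**Keywords:** differential privacy, shuffle model, location data, message complexity

## 1 Introduction

Navigation and nearby search are useful only if the server receives a location close to the true one. Local randomization conflicts with this need, because it must sometimes move a report far away. Wang et al. [1] call this event a *service failure*. Their PLODA protocol eliminates it by combining a nearby report, uniform dummies and a shuffler. The server must answer every dummy as it would a real query, so the number of dummies is the main cost of the approach.

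**Existing works.** The main privacy result of [1] (Theorem 4.3 and Proposition 4.4 there) shows that $O(\rho\log(1/\delta)/\epsilon^2)$ dummies in total suffice for $\epsilon\le 1$. Its tightness statement concerns that particular protocol. A better rate follows from the shuffle-model literature. One can round locations to finitely many *sites* and add the negative binomial noise of Ghazi et al. [2] at each site, as the Wally system [3] does for private search. For small $\epsilon$, the published calibration uses about $30\log(1/\delta)/\epsilon$ dummies per site. For a single count with nonnegative additive noise, the optimal mean is known to have order $\epsilon^{-1}\log(\epsilon/\delta)$ [4, 5].

**The dummy complexity issue.** These results do not identify the best protocol. The optimal noise for a single count is drawn by one trusted party, while users must generate their dummies independently. Users also have more freedom than additive noise offers. They can place dummies anywhere in the plane, correlate them, and choose them according to their true locations. We therefore ask:

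*What is the least dummy traffic of a private protocol that never fails?*

We determine its leading constant $\kappa(\epsilon)$ in the regimes given in Table 1. Our main protocol has three ingredients:

1. *Bursts* of about $1.79/\epsilon$ identical dummies hide a user's departure from a site.
2. *Fillers* hide the count modulo the burst size.
3. A *geometric tail* hides the user's arrival at another site.

Only the bursts contribute to the leading term.

**Table 1: Expected total dummies divided by $\rho L$, to leading order.** The limits are $r\to0$, $L\to\infty$ and sufficiently many users, all running the same randomizer. Approximations are for small $\epsilon$.

| Method | Service region | Cost |
|---|---|---|
| PLODA [1] | square or disc | $\ge\kappa_1(\epsilon)\approx4/\epsilon^2$ (Theorem 5.1) |
| Negative binomial, as in [2, 3] | square | $\approx30/\epsilon$ |
| Negative binomial, any tuning | square | $\ge(4.6-o(1))/\epsilon$ (Proposition 3.4) |
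| Every protocol | square or disc | $\ge\kappa(\epsilon)\approx3.35/\epsilon$ (Theorem 3.3) |
| **Ours** | square, or disc with $\epsilon\ge1.26$ | $\kappa(\epsilon)$ |
| **Ours** | disc, any $\epsilon$ | $\le1.21\,\kappa(\epsilon)$ |

**Extensions.** Deployments may cap the number of dummies per user at some $b$ to limit poisoning. We show that the constant then has order $1+1/\epsilon+1/(b\epsilon^2)$. With many users PLODA has $b=1$, which explains its dependence on $\epsilon$.

Our contributions are as follows.

- *A lower bound for arbitrary randomizers.* We prove a finite-sample bound with leading term $\rho\kappa(\epsilon)L$ for large populations. It extends to user-specific randomizers when enough corruptions must be tolerated.
- *Matching protocols.* For every $\epsilon>0$ and $L\ge16$, we use at most $\kappa(\epsilon)(L+27\sqrt L)$ dummies per site. A second protocol removes the covering loss for discs when $\epsilon\ge1.26$.
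- *A separation from the best earlier method.* For small $\epsilon$, no negative binomial noise attains the optimal constant.
- *The cost of rate limits.* For fixed $b$ and $\epsilon$, identical randomizers and large populations, we find the constant exactly for squares and within a factor of $1.21$ for discs.

**Roadmap.** Section 2 fixes the model, and Section 3 states the lower bounds. Section 4 gives the protocols and the main theorem. Section 5 treats rate limits, and Section 6 evaluates the constants. Sections 7–9 cover related work, limitations and conclusions. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Privacy Definitions

Logarithms are natural, and $[z]_+=\max\{z,0\}$. We identify random variables with their laws inside divergences.

**Definition 2.1 (Hockey-Stick Divergence).** *For $\epsilon\ge0$, let $D_\epsilon(P\|Q)=\sup_f(\mathbb E_Pf-e^\epsilon\mathbb E_Qf)$, where $f$ ranges over measurable functions with values in $[0,1]$. For discrete laws this equals $\sum_z[P(z)-e^\epsilon Q(z)]_+$.*

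**Definition 2.2 ($(\epsilon,\delta)$-DP [6]).** *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $D_\epsilon(\mathcal M(X)\|\mathcal M(X'))\le\delta$ whenever $X'$ is obtained by replacing one entry of $X$.*

Post-processing cannot increase $D_\epsilon$. Iterating the definition gives *group privacy*: if $t$ entries are replaced, then $D_{t\epsilon}\le\delta\sum_{j=0}^{t-1}e^{j\epsilon}$. Throughout, $\epsilon,\delta>0$ and

$$L=\log\frac{1-e^{-\epsilon}}{\delta}.$$

### 2.2 The Shuffle Model

User $i\in[n]$ holds $x_i\in\mathbb X$ and sends a finite multiset $\mathcal R_i(x_i)$ of points of $\mathbb R^2$. Users have independent private coins. The shuffler reveals only the multiset union of the messages. A protocol is *symmetric* if all $\mathcal R_i$ are the same.

As in [1], at least $n^*$ users are honest. We call the protocol $(\epsilon,\delta)$-DP if the union of the messages of every set of at least $n^*$ users is $(\epsilon,\delta)$-DP. Corrupted messages and server replies are post-processing of this union.

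We write $\mathrm{Poi}(\lambda)$ for the Poisson law. The negative binomial law $\mathrm{NB}(s,q)$ has mass $\binom{j+s-1}{j}(1-q)^sq^j$ at $j\ge0$ and mean $sq/(1-q)$. The parameters $\lambda$ and $s$ add under independent sums (for fixed $q$), so both laws can be split among users.

## 3 Problem Formulation

### 3.1 Zero Failure and Dummy Load

Let $\mathbb X=[-1,1]^2$ and $0<r\le1$. The service region $\mathbb B_r(x)$ is the open ball of radius $r$ in the $\ell_2$ norm (a *disc*) or the $\ell_\infty$ norm (a *square*). Its area is $\mathrm V(\mathbb B_r)$, and $\rho=4/\mathrm V(\mathbb B_r)$.

**Definition 3.1 (Zero Failure and Load).** *A protocol has* zero failure *if, for all $i$ and $x$, the multiset $\mathcal R_i(x)$ almost surely contains a point of $\mathbb B_r(x)$. Its number of dummies per user is $m=\sup_{i,x}\mathbb E|\mathcal R_i(x)|-1$, and its* load *is $n^*m$. It has* rate limit $b$ *if always $|\mathcal R_i(x)|\le b+1$.*

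A set of *sites* is a finite set that meets $\mathbb B_r(x)$ for every $x\in\mathbb X$. The centers of a square or hexagonal tiling give

$$K=(1+O(r))\,c_{\rm cov}\,\rho \tag{1}$$

sites, where $c_{\rm cov}=1$ for squares and $c_{\rm cov}=2\pi/\sqrt{27}<1.21$ for discs. We also consider *separated domains*, which consist of $K$ points of interest at pairwise distance at least $2r$. These points serve as their own sites.

### 3.2 The Cost of a Burst

For real $u$, define

$$g(u)=1-(1+u)e^{-u}=u^2\int_0^1ve^{-uv}\,dv,\qquad\kappa=\kappa(\epsilon)=\min_{k\in\{1,2,\dots\}}\frac{k}{g(k\epsilon)}. \tag{2}$$

Informally, one expected burst of size $k$ costs $k$ messages and adds $g(k\epsilon)$ to $\log(1/\delta)$.

**Lemma 3.2 (Properties of $g$).**

(a) *The function $g$ is nonnegative, and it increases on $[0,\infty)$. For $u\ge0$ and $c\ge1$, we have $g(cu)\le c^2g(u)$ and $g(u)\le\min\{1,u,u^2/2,g(-u)\}$. In particular, $\kappa\ge\max\{1,1/\epsilon\}$.*

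(b) *If $a\ge0$ and $u\ge-a$, then $u^2e^{-u}\le2e^ag(u)$.*

(c) *Let $u_*=1.793\ldots$ be the positive root of $e^u=1+u+u^2$. A minimizer $k$ in (2) satisfies $|k-u_*/\epsilon|<1$. As $\epsilon\to0$, $\epsilon\kappa(\epsilon)\to e^{u_*}/u_*\approx3.351$.*

(d) *If $e^\epsilon\ge1+2\epsilon$, and in particular if $\epsilon\ge1.26$, then $\kappa=1/g(\epsilon)$.*

*Proof.* We have $g'(u)=ue^{-u}$, and the integral in (2) shows that $g(u)/u^2$ is decreasing. These facts give (a). The integral is at least $\frac12\min\{1,e^{-u}\}$, which gives (b).

The derivative of $g(u)/u$ has the sign of $1+u+u^2-e^u$. Hence $g(u)/u$ increases on $(0,u_*)$ and decreases afterwards, with maximum $g'(u_*)$. This gives (c). Together with the identity $2g(\epsilon)-g(2\epsilon)=(1-e^{-\epsilon})(1-(1+2\epsilon)e^{-\epsilon})$, it also gives (d). □

### 3.3 Dummy Lower Bounds

**Theorem 3.3 (Lower Bound for General Randomizers).** *Consider a zero-failure $(\epsilon,\delta)$-DP protocol with $L\ge1$. Put $h=n^*$ if it is symmetric, and $h=n^*(n-n^*+1)/n$ otherwise. Then*

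$$n^*m\ \ge\ (\rho-4)\,\kappa L\left[1-\frac7{\sqrt L}-\frac{3\kappa L}{h}\right]_+ .$$

*On a separated domain, the same bound holds with $K-1$ in place of $\rho-4$.*

The proof (Appendix A) has three steps. (i) Place all users at one point and count the messages in a distant ball. (ii) Move about $\sqrt L/\epsilon$ users to the center of that ball, and apply an exponentially tilted test to the count. (iii) Integrate the resulting bound over all balls.

The same test shows that retuning the noise of [2, 3] cannot reach the constant $3.351$.

**Proposition 3.4 (Lower Bound for Negative Binomial Noise).** *Let $N\sim\mathrm{NB}(s,q)$ satisfy $D_\epsilon(N\|N+1)\le\delta$, with $L\ge49$. Put $\theta=\epsilon(1+L^{-1/2})$. Then*

$$\mathbb EN\ge\frac{L-5\sqrt L}{\theta\,(0.217+\theta/2)}.$$

*As $\epsilon\to0$ and $L\to\infty$, this is at least $(4.6-o(1))L/\epsilon$.*

The hypothesis is necessary for DP whenever $N$ is the additive noise at a site that a user can enter or leave.

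## 4 Framework and Protocol Design

### 4.1 A Protocol Design

We keep the shuffler and server of [1] and change the user side. The parameters are a set of $K$ sites, integers $k,s\ge1$, and reals $\lambda,\eta>0$.

> **Algorithm 1: Burst protocol, user $i$**
>
> 1. *Report.* Send a site in $\mathbb B_r(x_i)$, chosen by a fixed public rule.
> 2. *Dummies.* For each site $y$, independently draw
>    - $M_{i,y}\sim\mathrm{Poi}(\lambda/n^*)$ (bursts),
>    - $S_{i,y}\sim\mathrm{NB}(s/n^*,e^{-1/k})$ (fillers),
>    - $G_{i,y}\sim\mathrm{NB}(1/n^*,e^{-\eta})$ (geometric tail),
>
>    and send $kM_{i,y}+S_{i,y}+G_{i,y}$ copies of $y$.
> 3. *Response.* Keep the server's reply to the report from step 1.

Step 1 ensures zero failure. Together, $n^*$ users add independent noise $kM+S+G$ at each site, where $M\sim\mathrm{Poi}(\lambda)$, $S\sim\mathrm{NB}(s,e^{-1/k})$ and $G\sim\mathrm{NB}(1,e^{-\eta})$.

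### 4.2 Privacy Analyses

We give a bound suited to numerical calibration, followed by a closed form.

**Theorem 4.1 (DP in Numerical Form).** *For $\theta>0$, let*

$$Q_j=\mathbb P\big[\mathrm{NB}(s,e^{-\theta-1/k})\equiv j \pmod k\big],\qquad\gamma=\max_j\log(Q_j/Q_{j-1}).$$

*Algorithm 1 is $(\theta+\gamma+\eta,\ \delta')$-DP with*

$$\delta'=\frac{e^{\theta+\gamma}-1}{e^{k\theta}-1}\,e^{-\lambda g(k\theta)}.$$

The proof (Appendix B.1) writes the law of $kM+S$ as a signed combination of shifts of one sequence, which grows by a factor of at most $e^{\theta+\gamma}$ per step. Negative coefficients occur only in the lower tail of $M$. Imperfect filling is thus charged to $\epsilon$ and not to $\delta$, and this is why $s=O(\log L)$ suffices.

**Theorem 4.2 (DP in Closed Form).** *Let $\epsilon>0$, $L\ge16$ and $n^*\ge1$. Let $k$ be a minimizer in (2), and set*

$$\eta=\frac{\epsilon}{\sqrt L},\qquad\theta=\epsilon-2\eta,\qquad\lambda=\frac{L+3}{g(k\theta)},\qquad s=\lceil34+3\log L\rceil.$$

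*Then Algorithm 1 is $(\epsilon,\delta)$-DP, has zero failure, and has load*

$$n^*m\le K\kappa\,(L+27\sqrt L).$$

For discs, a fixed rounding rule loses the factor $c_{\rm cov}$ in (1). With bursts of size one, we can avoid this loss by reporting a random point of a fine grid.

**Theorem 4.3 (Discs without Covering Loss).** *Let $\epsilon>0$ and $\ell=\log(1/\delta)\ge16$. For discs, there is a symmetric zero-failure $(\epsilon,\delta)$-DP protocol with*

$$n^*m\le(1+2r)^2\big(1+O(\ell^{-1/4})\big)\frac{\rho\,\ell}{g(\epsilon)},$$

*where the implied constant is absolute.*

Theorems 4.2 and 4.3 are proved in Appendices B.2 and B.3.

### 4.3 Optimality and Utility Analyses

**Theorem 4.4 (Main Theorem: Optimal Load).** *Let $\mathsf{OPT}$ be the infimum of the load over symmetric zero-failure $(\epsilon,\delta)$-DP protocols. Suppose that $r\to0$, $L\to\infty$ and $n^*/(\kappa L)\to\infty$, with $\epsilon$ allowed to vary.*

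1. *For squares with any $\epsilon$, and for discs with $\epsilon\ge1.26$,*
$$\mathsf{OPT}=(1+o(1))\,\rho\,\kappa(\epsilon)L.$$
2. *For discs with any $\epsilon$,*
$$1-o(1)\le\frac{\mathsf{OPT}}{\rho\,\kappa(\epsilon)L}\le\frac{2\pi}{\sqrt{27}}+o(1).$$
3. *For separated domains with any $\epsilon$, and with $K\to\infty$ in place of $r\to0$, $\mathsf{OPT}=(1+o(1))K\kappa(\epsilon)L$.*

*Proof.* Theorem 3.3 gives all the lower bounds. Theorem 4.2 and (1) give all the upper bounds except the one for discs in part 1. In that case $\ell=L+O(1)$, and $\kappa=1/g(\epsilon)$ by Lemma 3.2(d), so Theorem 4.3 applies. □

**Aggregation utility.** Suppose that $n=n^*$, and use the parameters of Theorem 4.2. Subtracting the mean noise from a site's count gives an unbiased estimate of the number of users who report that site. Its variance is at most $k^2\lambda+sk^2+\eta^{-2}=O(\kappa^2L)$. For $\epsilon\le1$ this is $O(\log(1/\delta)/\epsilon^2)$, the same order as in [1].

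## 5 Tradeoffs between Rate Limits and Load

Algorithm 1 places no hard limit on a user's messages. We now impose a rate limit $b$. For a probability vector $w$ on $\{1,\dots,b\}$, put

$$I_w(\theta)=\sum_{k=1}^b\frac{w_k}{k}\,g(k\theta),\qquad\frac1{\kappa_b(\epsilon)}=\max_w\ \min_{0\le\theta\le\epsilon}\big[I_w(\theta)+I_w(\theta-\epsilon)\big]. \tag{3}$$

Here $w_k$ is the fraction of dummies sent in bursts of size $k$. The minimum describes an adversary who combines a deficit at one site with a surplus at another. By compactness, $\kappa_b$ is finite, positive and continuous for $\epsilon>0$.

**Theorem 5.1 (Optimal Load under a Rate Limit).** *Fix $\epsilon>0$ and an integer $b\ge1$. Let $\mathsf{OPT}_b$ be the infimum of the load over symmetric zero-failure $(\epsilon,\delta)$-DP protocols with rate limit $b$. If $r\to0$, $L\to\infty$ and $n^*/(\rho L^2)\to\infty$, then*

$$1-o(1)\le\frac{\mathsf{OPT}_b}{\rho\,\kappa_b(\epsilon)L}\le c_{\rm cov}+o(1).$$

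The proof is in Appendix C. In the protocol constructed there, each user sends at most one burst.

**Proposition 5.2.** *With absolute constants, $\kappa_b(\epsilon)=\Theta(1+1/\epsilon+1/(b\epsilon^2))$. For fixed $\epsilon$, $\kappa_b(\epsilon)\to\kappa(\epsilon)$ as $b\to\infty$. Moreover,*

$$1/\kappa_1(\epsilon)=2-2\cosh(\epsilon/2)\,e^{-(\epsilon/2)\tanh(\epsilon/2)}<g(\epsilon),$$

*and $\epsilon^2\kappa_1(\epsilon)\to4$ as $\epsilon\to0$.*

*Proof.* Taking $\theta=\epsilon$ in (3) gives $\kappa_b\ge\max\{\kappa,2/(b\epsilon^2)\}$. For the upper bound, concentrate $w$ on $k=\min\{b,\lceil1/\epsilon\rceil\}$. One of $\theta$ and $\epsilon-\theta$ is at least $\epsilon/2$, so Lemma 3.2(a) gives $\kappa_b\le k/g(k\epsilon/2)=O(k+1/(k\epsilon^2))$.

For the limit, fix a small $\xi>0$. Put weight $1-\xi$ on a minimizer $k$ in (2) and weight $\xi$ on $b$. The minimum in (3) is then at least

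$$\min\{(1-\xi)\,g(k(\epsilon-\xi))/k,\ \ \xi\,g(-b\xi)/b\}.$$

Let $b\to\infty$ and then $\xi\to0$.

For $b=1$, differentiation shows that the unique minimizer is $\theta=\epsilon e^\epsilon/(1+e^\epsilon)<\epsilon$. Substitution and a Taylor expansion give the remaining claims. □

In the regime of Theorem 5.1, PLODA with a common radius sends at most one dummy per user, so its constant is at least $\kappa_1(\epsilon)$. Since $\kappa(\epsilon)\le1/g(\epsilon)<\kappa_1(\epsilon)$, our protocols have a strictly smaller leading constant at every fixed $\epsilon$, for both shapes.

## 6 Numerical Comparison

Table 2 evaluates the leading constants. The entries come from the formulas above and do not include lower-order terms.

**Table 2: Load divided by $\rho L$, to leading order.**

| $\epsilon$ | Lower bound for PLODA, $\kappa_1$ | Burst size $k$ | Optimum for squares, $\kappa$ | Our upper bound for discs |
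|---|---|---|---|---|
| 0.1 | 401 | 18 | 33.5 | 40.5 |
| 0.5 | 16.8 | 4 | 6.73 | 8.14 |
| 1 | 4.76 | 2 | 3.37 | 3.78 |
| 2 | 1.79 | 1 | 1.68 | 1.68 |

## 7 Related Work

### 7.1 Dummies in the Shuffle Model

The zero-failure problem and the architecture are due to Wang et al. [1]. Ghazi et al. [2] analyze Poisson and negative binomial dummies, and the improvement from $\epsilon^{-2}$ to $\epsilon^{-1}$ for counts is theirs. Their Theorem 13 states that adding $\mathrm{NB}(3(1+\log(1/\delta)),e^{-0.2\epsilon})$ to a sensitivity-one count is $(\epsilon,\delta)$-DP for $\epsilon,\delta\in(0,1)$. Splitting the budget between two sites gives the entry in Table 1. Wally [3] applies this noise to anonymous retrieval, and Feldman et al. [7] use negative binomial dummies to mask batch sizes. Murakami et al. [8] let the shuffler draw asymmetric geometric dummies, so their noise need not be split among users.

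### 7.2 One-Sided and Divisible Noise

Case et al. [4] and Xiao et al. [5] study nonnegative noise drawn by a single party. A truncated two-sided geometric law has mean about $L/\epsilon$ for one count. For small $\epsilon$, our results show that independent generation by many users raises this by a factor of about $3.35$. The smaller negative binomial mean reported in [4, Section 3.5] does not conflict with our bounds. That calculation controls one direction of the likelihood ratio and the mass at zero, which does not bound $D_\epsilon(N\|N+1)$.

We borrow three ideas. Scaling up an infinitely divisible law and filling its gaps with a second one appears in Harrison and Manurangsi [9], for two-sided noise under pure DP. The fact that geometric noise hides an increment with no $\delta$ term is standard (see [2, 4]). Exponential tilting and the local limit estimate in Appendix C are classical large-deviation tools [10].

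## 8 Discussions

### 8.1 Finite Parameters

Our optimality statements are asymptotic, and we have not optimized the term $27\sqrt L$. At values such as $\delta=10^{-6}$, we do not claim an improvement over numerically calibrated PLODA or negative binomial noise. Theorem 4.1 can be used to calibrate the burst protocol in that range.

### 8.2 Remaining Gaps

For discs, a factor of at most $1.21$ remains when $\epsilon<1.26$ or when a rate limit is imposed. Our lower bounds assume independent private coins. They do not apply when the shuffler, or one designated honest user, is trusted to generate all dummies.

## 9 Conclusion

For symmetric protocols with many users, small $r$ and small $\delta$, zero-failure location privacy costs $(1+o(1))\rho\kappa(\epsilon)L$ dummies. This is exact for square regions and for discs with $\epsilon\ge1.26$, and it holds within a factor of $1.21$ for all discs. The optimum is reached by concentrating dummies in bursts of about $1.79/\epsilon$ messages, and rate limits raise the cost by restricting those bursts.

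## A Proofs of the Lower Bounds

### A.1 A Tilted Test

**Lemma A.1.** *Let $a\ge0$, and let $T=\sum_iU_i$ be a finite sum of independent real random variables $U_i\ge-a$. Suppose that a real random variable $T'$ and a number $\xi\in(0,1/2)$ satisfy*

$$D_{\epsilon_0}(T\|T')\le\delta_0,\qquad e^{\epsilon_0}\,\mathbb Ee^{-T'}\le(1-2\xi)\,\mathbb Ee^{-T}.$$

*Then $J=\sum_i\mathbb Eg(U_i)/\mathbb Ee^{-U_i}$ satisfies $\log(\xi/\delta_0)\le J+\sqrt{2e^aJ/\xi}$.*

*Proof.* Put $\phi_i=\mathbb Ee^{-U_i}$ and $\Phi=\prod_i\phi_i$. Under the probability measure $\widetilde{\mathbb P}$ with density $e^{-T}/\Phi$, the $U_i$ remain independent. The mean of $T$ becomes $\tau=\sum_i\mathbb E[U_ie^{-U_i}]/\phi_i$. By Lemma 3.2(b), its variance is at most $\sum_i\mathbb E[U_i^2e^{-U_i}]/\phi_i\le2e^aJ$.

Set $u=\tau-\sqrt{2e^aJ/\xi}$. Chebyshev's inequality gives $\widetilde{\mathbb P}[T\ge u]\ge1-\xi$. The function $f(t)=e^{u-t}\mathbf 1[t\ge u]$ takes values in $[0,1]$, so

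$$\delta_0\ge\mathbb Ef(T)-e^{\epsilon_0}\mathbb Ef(T')\ge e^u\Phi(1-\xi)-e^u\Phi(1-2\xi)=\xi e^u\Phi.$$

Hence $\log(\xi/\delta_0)\le-\log\Phi-\tau+\sqrt{2e^aJ/\xi}$. Finally, $-\log\phi_i\le(1-\phi_i)/\phi_i$ gives

$$-\log\Phi-\tau\le\sum_i\frac{\mathbb E[1-e^{-U_i}-U_ie^{-U_i}]}{\phi_i}=J.\qquad\square$$

### A.2 Proof of Theorem 3.3

Put $p=\kappa L/h$ and $\mu_0=\kappa L(1-7/\sqrt L-3p)$. We may assume that $\mu_0>0$. Then $L>49$, $p<1/3$ and $n^*\ge h>3\kappa L$.

**Step (i): one distant ball.** Fix $x_0\in\mathbb X$ and let $\mathbb X_0=\{x\in\mathbb X:\|x-x_0\|\ge2r\}$. For $x\in\mathbb X_0$, let $Z_i$ count the messages of $\mathcal R_i(x_0)$ in $\mathbb B_r(x)$, and put

$$\mu(x)=\frac{n^*}{n}\sum_{i=1}^n\mathbb EZ_i.$$

We claim that $\mu(x)\ge\mu_0$. To prove this, we may assume $\mu(x)\le\kappa L$.

Order the users by increasing $\mathbb EZ_i$, and let the first $n^*$ be the honest ones. Then $\sum_{i\le n^*}\mathbb EZ_i\le\mu(x)$. Also $\mathbb EZ_i\le p$ for $i\le n^*$. In the symmetric case this follows from $\mathbb EZ_i=\mu(x)/n^*$. In general it follows from $(n-n^*+1)\mathbb EZ_{n^*}\le n\mu(x)/n^*$.

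**Step (ii): moving a group.** Let

$$t=\lceil\sqrt L/\epsilon\rceil\le\kappa\sqrt L+1\le n^*,\qquad\theta=\frac{\epsilon+1/t}{1-p}.$$

Put $U_i=\theta Z_i$ and $T=\sum_{i\le n^*}U_i$. Thus $T$ is $\theta$ times the number of honest messages in $\mathbb B_r(x)$. Let $T'$ be the same statistic after the first $t$ users move to $x$.

Markov's and Jensen's inequalities give $\mathbb Ee^{-U_i}\ge\max\{1-p,e^{-\theta p}\}$. By zero failure, each moved user contributes at least $\theta$ to $T'$. Therefore

$$\mathbb Ee^{-T'}/\mathbb Ee^{-T}\le e^{-t\theta(1-p)}=e^{-t\epsilon-1}.$$

Group privacy gives $D_{t\epsilon}(T\|T')\le e^{(t-1)\epsilon-L}\le e^{\sqrt L-L}$. Lemma A.1 with $a=0$ and $\xi=1/4$ yields

$$L-\sqrt L-\log4\le J+\sqrt{8J},\qquad\text{and hence}\qquad J\ge L-5\sqrt L. \tag{4}$$

For each integer $z\ge0$, Lemma 3.2(a) and (2) give $g(\theta z)\le(\theta/\epsilon)^2z/\kappa$. Since $\theta/\epsilon\le(1+L^{-1/2})/(1-p)$,

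$$J\le\frac{(1+L^{-1/2})^2}{(1-p)^3}\cdot\frac{\mu(x)}{\kappa}.$$

Combining this with (4) gives $\mu(x)\ge\kappa L(1-5/\sqrt L)(1-2/\sqrt L)(1-3p)\ge\mu_0$.

**Step (iii): integration.** The balls centered in $\mathbb X_0$ are disjoint from $\mathbb B_r(x_0)$. A user at $x_0$ sends at most $m$ messages outside $\mathbb B_r(x_0)$ in expectation. Each message lies in $\mathbb B_r(x)$ for a set of centers $x$ of area $\mathrm V(\mathbb B_r)$. Thus

$$\mu_0\mathrm V(\mathbb X_0)\le\int_{\mathbb X_0}\mu(x)\,dx\le n^*m\,\mathrm V(\mathbb B_r).$$

Since $\mathrm V(\mathbb X_0)\ge(\rho-4)\mathrm V(\mathbb B_r)$, the bound follows. On a separated domain, sum over the $K-1$ disjoint balls instead. □

### A.3 Proof of Proposition 3.4

Let $t=\lceil\sqrt L/\epsilon\rceil$, so that $t(\theta-\epsilon)\ge1$. Take $T=\theta N$ and $T'=\theta(N+t)$. Iterating the hypothesis over successive shifts gives $D_{t\epsilon}(T\|T')\le e^{\sqrt L-L}$.

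Split $N$ into $d$ independent $\mathrm{NB}(s/d,q)$ variables. Lemma A.1 gives (4) again, now with $J=d(\Phi^{-1/d}-1)-\tau$. Put $u=q(1-e^{-\theta})/(1-q)$. Letting $d\to\infty$ gives

$$L-5\sqrt L\le-\log\Phi-\tau=s\left[\log(1+u)-\frac{\theta}{e^\theta-1}\cdot\frac u{1+u}\right]\le s\left[H(u)+\frac{\theta u}2\right],$$

where $H(u)=\log(1+u)-u/(1+u)$ and we used $\theta/(e^\theta-1)\ge1-\theta/2$.

We have $H'(u)=u/(1+u)^2$. The function $uH'-H$ starts at zero, increases on $(0,1)$, and then decreases to $-\infty$. It is positive at $2.15$. So $H(u)/u$ is maximized at a point beyond $2.15$, where it equals $H'(u)<H'(2.15)<0.217$. The claim now follows from $su\le\theta\,\mathbb EN$. □

## B Proofs of the Privacy Guarantees

When all messages are sites, the shuffled output is a histogram. Let $\mathbf e_y$ be the unit vector of site $y$, and let $Y(x)$ be the possibly random report of a user at $x$.

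**Lemma B.1.** *Suppose that all dummies are independent of the inputs and reports, and that $n^*$ users produce the dummy histogram $\mathbf N+\mathbf G$. Suppose that $\mathbf G$ is independent of $\mathbf N$ and has independent $\mathrm{NB}(1,e^{-\eta})$ coordinates. If $D_{\epsilon_1}(\mathbf N\|\mathbf N+\mathbf e_{Y(x)})\le\delta'$ for every $x$, then the protocol is $(\epsilon_1+\eta,\delta')$-DP.*

*Proof.* Adding the other users' reports and any further dummies is post-processing, so we omit them. For all $y$ and $z$, we have $\mathbb P[\mathbf G+\mathbf e_y=z]\le e^\eta\,\mathbb P[\mathbf G=z]$. Let $Y,Y'$ be independent reports for the two inputs of the victim. For every event $E$,

$$\begin{aligned}\mathbb P[\mathbf N+\mathbf G+\mathbf e_Y\in E]&\le e^{\epsilon_1}\mathbb P[\mathbf N+\mathbf G+\mathbf e_Y+\mathbf e_{Y'}\in E]+\delta'\\&\le e^{\epsilon_1+\eta}\,\mathbb P[\mathbf N+\mathbf G+\mathbf e_{Y'}\in E]+\delta'.\qquad\square\end{aligned}$$

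### B.1 Proof of Theorem 4.1

Put $\epsilon_1=\theta+\gamma$ and $R=e^{k\theta}$. Note that $\gamma\ge0$, because $Q$ is periodic. Let $a_j$, $\pi_j$ and $p_j$ be the mass functions of $S$, $M$ and $kM+S$, extended by zero to negative indices. By Lemma B.1, it suffices to prove $\sum_j[p_j-e^{\epsilon_1}p_{j-1}]_+\le\delta'$.

**Step (i): a slowly growing sequence.** For $j\in\mathbb Z$, let $u_j=\sum_{l\ge0}R^{-l}a_{j+kl}$. Then

$$\sum_ju_j=\frac R{R-1},\qquad a_j=u_j-R^{-1}u_{j+k}. \tag{5}$$

Let $\tilde a_i\propto e^{-\theta i}a_i$ be the mass function of $\mathrm{NB}(s,e^{-\theta-1/k})$, and put $F_j=\sum_{l\ge0}\tilde a_{j+kl}$. Then $u_j$ is a constant multiple of $e^{\theta j}F_j$.

Since $s\ge1$, the ratio $\tilde a_i/\tilde a_{i-1}$ is nonincreasing for $i\ge1$. Hence $\tilde a_i\tilde a_{i'-1}\le\tilde a_{i-1}\tilde a_{i'}$ for all integers $i'\le i$. Summing over $i\in\{j,j+k,\dots\}$ and $i'\in\{j-k,j-2k,\dots\}$ gives

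$$F_j(Q_{j-1}-F_{j-1})\le F_{j-1}(Q_j-F_j).$$

Thus $F_j\le e^\gamma F_{j-1}$, and $v_j:=e^{\epsilon_1}u_{j-1}-u_j\ge0$. By (5), $\sum_jv_j=(e^{\epsilon_1}-1)R/(R-1)$.

**Step (ii): a signed decomposition.** Substituting (5) into $p_j=\sum_t\pi_ta_{j-kt}$ gives $p_j=\sum_{t\ge-1}(\pi_t-\pi_{t+1}/R)\,u_{j-kt}$. All sums converge absolutely. Therefore

$$p_j-e^{\epsilon_1}p_{j-1}=\sum_{t\ge-1}(\pi_{t+1}/R-\pi_t)\,v_{j-kt}.$$

The coefficient of $v_{j-kt}$ is positive only if $t+1<\lambda/R$, and it is at most $\pi_{t+1}/R$. Consequently,

$$\sum_j[p_j-e^{\epsilon_1}p_{j-1}]_+\le\frac{e^{\epsilon_1}-1}{R-1}\,\mathbb P[M\le\lambda/R].$$

**Step (iii): the Poisson tail.** For $u\ge0$, Markov's inequality gives

$$\mathbb P[M\le\lambda e^{-u}]\le e^{u\lambda e^{-u}}\,\mathbb Ee^{-uM}=e^{-\lambda g(u)}. \tag{6}$$

Taking $u=k\theta$ completes the proof. □

### B.2 Proof of Theorem 4.2

Lemma 3.2(c) gives $k\epsilon>0.89$. If $k\ge2$, it also gives $\epsilon<1.8$ and $k\epsilon<3.6$. Since $L\ge16$, we have $\theta\ge\epsilon/2$.

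**Step (i): $\gamma\le\eta$.** If $k=1$, then $\gamma=0$. Suppose that $k\ge2$, and put $\beta=\theta+1/k$. Then $\beta\le2.3$ and $k\beta\le4.6$. As $\sinh y\le1.3y$ on $[0,1.15]$, we get $k\sinh(\beta/2)\le3$.

Let $\varphi_l$ be the characteristic function of $\mathrm{NB}(1,e^{-\beta})$ at $2\pi l/k$. For $1\le|l|\le k/2$,

$$|\varphi_l|^{-2}=1+\frac{\sin^2(\pi l/k)}{\sinh^2(\beta/2)}\ge1+\frac{4l^2}9.$$

Define $A=2\sum_{l\ge1}l\,(1+4l^2/9)^{-s/2}$. Our choice of $s$ gives

$$A\le2\Big(\frac9{13}\Big)^{(s-4)/2}\cdot\frac{81}{16}\sum_{l\ge1}l^{-3}\le13e^{-(s-4)/6}\le\frac1{10\sqrt L}.$$

Fourier inversion gives $kQ_j=\sum_{-k/2<l\le k/2}\varphi_l^s\,e^{-2\pi\mathrm i jl/k}$. Hence $kQ_j\ge1-A$ and $k|Q_j-Q_{j-1}|\le2\pi A/k$. It follows that

$$\gamma\le\frac{2\pi A}{k(1-A)}\le\frac{0.7}{k\sqrt L}\le\eta,$$

so $\theta+\gamma+\eta\le\epsilon$.

**Step (ii): $\delta'\le\delta$.** The prefactor in Theorem 4.1 is at most $e^3(1-e^{-\epsilon})$. For $k=1$, it equals $1$ and $\epsilon>0.89$. For $k\ge2$, its numerator is at most $e^{1.8}(1-e^{-\epsilon})$ and its denominator is at least $k\theta>0.44$. Thus $\delta'\le(1-e^{-\epsilon})e^{-L}=\delta$.

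**Step (iii): the load.** Lemma 3.2(a) gives

$$k\lambda\le\kappa(L+3)(1-2/\sqrt L)^{-2}\le\kappa(L+12\sqrt L+12),$$

because $(1-2y)^{-2}\le1+12y\le4$ on $[0,1/4]$. Also $\mathbb ES\le sk\le s\kappa$ and $\mathbb EG\le1/\eta\le\kappa\sqrt L$. The mean noise per site is therefore at most $\kappa(L+13\sqrt L+47+3\log L)$. For $L\ge16$, this is at most $\kappa(L+27\sqrt L)$. □

### B.3 Proof of Theorem 4.3

Set $\zeta=\ell^{-1/4}\le1/2$, $\eta=\zeta\epsilon$, $\theta=\epsilon-\eta$ and $\lambda=\ell/g(\theta)$. The sites are the points of $\zeta r\mathbb Z^2$ at distance less than $r$ from $\mathbb X$. Their lattice cells lie in $[-1-2r,1+2r]^2$, so $K\le(1+2r)^2\pi\rho/\zeta^2$.

The cells of the sites in $\mathbb B_r(x)$ cover $\mathbb B_{(1-\zeta)r}(x)$. The number $K_x$ of these sites is thus at least $K_0:=\pi(1-\zeta)^2/\zeta^2$.

A user at $x$ reports a uniformly random site in $\mathbb B_r(x)$. Each site receives independent noise $\mathrm{Poi}(\lambda/K_0)+\mathrm{NB}(1,e^{-\eta})$, split among users as in Algorithm 1. Let $\mathbf N$ be the Poisson part, and put $\lambda_x=\lambda K_x/K_0\ge\lambda$. Then

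$$\frac{\mathbb P[\mathbf N+\mathbf e_{Y(x)}=z]}{\mathbb P[\mathbf N=z]}=\frac1{\lambda_x}\sum_{y\in\mathbb B_r(x)}z_y.$$

By (6),

$$D_\theta(\mathbf N\|\mathbf N+\mathbf e_{Y(x)})\le\mathbb P[\mathrm{Poi}(\lambda_x)\le\lambda_xe^{-\theta}]\le e^{-\lambda g(\theta)}=\delta.$$

Lemma B.1 gives $(\epsilon,\delta)$-DP. By Lemma 3.2(a), the load is at most

$$K\Big(\frac\lambda{K_0}+\frac1\eta\Big)\le\frac{(1+2r)^2\rho}{g(\epsilon)}\Big(\frac{\ell}{(1-\zeta)^4}+\pi\ell^{3/4}\Big).\qquad\square$$

## C Proof of Theorem 5.1

Here $\epsilon$ is fixed, so $L=\log(1/\delta)+O(1)$. Implied constants may depend on the fixed parameters.

### C.1 Lower Bound

We may assume $n^*m\le\rho\kappa_b(\epsilon)L$, so that $m\to0$. Fix $\epsilon'>\epsilon$, and take $x_0$ and $\mathbb X_0$ as in Appendix A.2.

**Step (i): choosing two balls.** Draw $x,x'$ independently and uniformly from $\mathbb X_0$. In one independent run of $\mathcal R(x_0)$, let $Z$ and $Z'$ count the messages in $\mathbb B_r(x)$ and $\mathbb B_r(x')$. The number of messages outside $\mathbb B_r(x_0)$ is at most $b$ and has mean at most $m$. Conditioning on the messages gives

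$$\mathbb EZ\le\frac m{\rho-4},\qquad\mathbb E[ZZ']\le\frac{bm}{(\rho-4)^2}.$$

The variables $Z$ and $Z'$ have the same law. Apply (3) with $w_k=k\,\mathbb P[Z=k]/\mathbb EZ$, or with any $w$ if $\mathbb EZ=0$. We obtain $\theta\in[0,\epsilon']$ such that

$$\mathbb E\big[g(\theta Z')+g((\theta-\epsilon')Z)\big]\le\mathbb EZ/\kappa_b(\epsilon').$$

Let $U=\theta Z'+(\theta-\epsilon')Z$. This variable is bounded, and $g(U)$ equals the expression in brackets whenever $ZZ'=0$. Hence

$$\mathbb Eg(U)\le(1+o(1))\frac{m}{\rho\,\kappa_b(\epsilon')}. \tag{7}$$

The two balls intersect with probability at most $4/(\rho-4)$. Since $g\ge0$, we can fix $x,x'$ with disjoint balls for which (7) holds, with a different $o(1)$ term.

**Step (ii): the test.** Give a message the score $\theta$ in $\mathbb B_r(x')$, the score $\theta-\epsilon'$ in $\mathbb B_r(x)$, and the score zero elsewhere. Place users $2,\dots,n^*$ at $x_0$. Let $T$ and $T'$ be the total scores when user 1 is at $x$ and at $x'$, respectively. Each user's score $U_i$ is at most $a=(b+1)\epsilon'$ in absolute value.

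With probability at least $1-m$, a user sends exactly one message, and it lies in that user's own ball. So $\mathbb Ee^{-U_i}=1+o(1)$ for $i\ge2$. For user 1, this expectation is $e^{\epsilon'-\theta}+o(1)$ at $x$ and $e^{-\theta}+o(1)$ at $x'$. The factors of the other users cancel, and so

$$e^\epsilon\,\mathbb Ee^{-T'}/\mathbb Ee^{-T}=e^{\epsilon-\epsilon'}+o(1).$$

Lemma A.1 with $\xi=(1-e^{\epsilon-\epsilon'})/4$ gives $J\ge(1-o(1))L$. User 1 contributes $O(1)$ to $J$, so (7) gives

$$J\le O(1)+(1+o(1))\frac{n^*m}{\rho\,\kappa_b(\epsilon')}.$$

Letting $\epsilon'\downarrow\epsilon$ proves the lower bound. □

### C.2 Upper Bound

Fix $\epsilon'\in(0,\epsilon)$ and a probability vector $w$ with $w_1>0$. Put

$$\zeta=\frac{\epsilon-\epsilon'}3,\qquad v=\min_{0\le\theta\le\epsilon'}[I_w(\theta)+I_w(\theta-\epsilon')]>0,\qquad\mu=\frac{L+\sqrt L}{v}.$$

Use the sites of (1) with a fixed rounding rule. We first analyze an ideal protocol in which each site receives independent noise $N=\sum_{k\le b}kM_k$, with independent $M_k\sim\mathrm{Poi}(\mu w_k/k)$. Its load is $K\mu$. Let $p_j=\mathbb P[N=j]$.

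**Step (i): tails and local ratios.** For $j\ge1$, define $\theta_j$ by $\mu\sum_kw_ke^{-k\theta_j}=j$, and set $\theta_0=+\infty$. The calculation in (6) gives

$$\mathbb P[\theta_N\ge\theta]\le e^{-\mu I_w(\theta)}\quad(\theta\ge0),\qquad\mathbb P[\theta_N\le\theta]\le e^{-\mu I_w(\theta)}\quad(\theta\le0). \tag{8}$$

Suppose that $|\theta_j|\le\epsilon'$. The tilted law $\tilde p_i\propto e^{-\theta_ji}p_i$ is compound Poisson with rates $\mu w_ke^{-k\theta_j}/k$. It has mean $j$ and variance $\sigma^2=\Theta(\mu)$. Its centered characteristic function is $\exp(-\sigma^2t^2/2+O(\mu|t|^3))$. On $[-\pi,\pi]$, the modulus of this function is at most

$$\exp\big(-\mu w_1e^{-\epsilon'}(1-\cos t)\big)\le e^{-c\mu t^2}$$

for a constant $c>0$.

Fourier inversion, the substitution $t=y/\sigma$ and dominated convergence give $\tilde p_i=(1+o(1))/\sqrt{2\pi\sigma^2}$ for $|i-j|\le1$. All estimates are uniform in $j$. Therefore

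$$p_{j\pm1}/p_j=e^{\pm\theta_j+o(1)}\qquad\text{uniformly for }|\theta_j|\le\epsilon'. \tag{9}$$

**Step (ii): privacy of the ideal protocol.** Suppose that the victim reports site $y$ under one input and $y'\ne y$ under the other. Let $j,j'$ be the noise values at these sites under the first input. The likelihood ratio of the output is $p_jp_{j'}/(p_{j+1}p_{j'-1})$. By (9), it is eventually at most $e^{\epsilon'+2\zeta}$, unless one of the following events occurs.

- *One of $|\theta_j|,|\theta_{j'}|$ exceeds $\epsilon'$.* Since $I_w(\pm\epsilon')\ge v$, (8) bounds the probability by $4e^{-\mu v}$.
- *Both are at most $\epsilon'$, and $\theta_{j'}-\theta_j>\epsilon'+\zeta$.* Then $\theta_{j'}\in[0,\epsilon']$. Round it down to a multiple $\theta$ of $\zeta$, so that $\theta_{j'}\ge\theta$ and $\theta_j\le\theta-\epsilon'$. By independence, (8) and a union bound over $\theta$, the probability is at most $(1+\epsilon'/\zeta)e^{-\mu v}$.

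Since $e^{-\mu v}=o(\delta)$, the ideal protocol is $(\epsilon'+2\zeta,o(\delta))$-DP.

**Step (iii): enforcing the rate limit.** The ideal noise consists of $\mathrm{Poi}(\Lambda)$ independent bursts, where $\Lambda=K\mu\sum_kw_k/k=\Theta(\rho L)$. Each burst has a uniform site, and it has size $k$ with probability proportional to $w_k/k$.

In the real protocol, each user sends one such burst with probability $\Lambda/n^*$, and no dummy otherwise. This protocol has rate limit $b$ and load $K\mu$. It differs from the ideal one only in that the number of bursts is $\mathrm{Binomial}(n^*,\Lambda/n^*)$.

Eventually $\Lambda\ge9L$. Chernoff bounds then show that both laws put mass at most $2e^{-3L}=o(\delta)$ outside the window $|j-\Lambda|\le3\sqrt{\Lambda L}$. Inside the window, $|j-\Lambda|=o(\sqrt{n^*})$ and $\Lambda=o(n^*)$. Stirling's formula gives, uniformly,

$$\frac{\mathbb P[\mathrm{Binomial}(n^*,\Lambda/n^*)=j]}{\mathbb P[\mathrm{Poi}(\Lambda)=j]}=\frac{\mathbb P[\mathrm{Poi}(n^*-\Lambda)=n^*-j]}{\mathbb P[\mathrm{Poi}(n^*)=n^*]}=1+o(1).$$

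Thus, on every input, the real and ideal probabilities of any event agree up to a factor $1+o(1)$ and an additive $o(\delta)$. Since $\epsilon'+2\zeta<\epsilon$, the real protocol is eventually $(\epsilon,\delta)$-DP.

By (1), its load is $(1+o(1))c_{\rm cov}\rho L/v$. Letting $\epsilon'\uparrow\epsilon$ and letting $w$ approach a maximizer in (3) gives $v\to1/\kappa_b(\epsilon)$. □
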